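\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\title{Sharp limits on decay rates and iISS gains for clamped Timoshenko equations with equal wave speeds and infinite history memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

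\begin{document}
\maketitle

\begin{abstract}
Guo and Zheng proved integral input-to-state stability (iISS) estimates for a clamped Timoshenko beam with equal wave speeds and infinite memory. We determine how far the exponential rate and the gain in such estimates can be improved by choosing the relaxation function $g$. We allow every positive nonincreasing $g\in C^1([0,\infty))$ that leaves a positive static stiffness. After scaling, the beam has one parameter, its slenderness $\kappa$. The best exponential rate has order $\min\{\kappa^2,\kappa^{-1}\}$, and the best squared gain from $L^2$ disturbances to the energy norm has the reciprocal order. An explicit sum of two exponentials attains both orders. For sufficiently small $\kappa$ we find the best rate exactly. Finally, we consider relaxation functions solving $g'=-H(g)$, where $H$ has Tolksdorf exponents in $[1,\delta]$. For large $\kappa$, their best squared gain has order $\kappa^2$ if $\delta<\frac32$, order $\kappa^{1/(\delta-1)}$ if $\frac32<\delta<2$, and order $\kappa$ if $\delta>2$, with sharp logarithmic factors at the two thresholds.
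\end{abstract}

\section{Introduction}\label{sec:1}

\subsection{Brief review of decay rates for Timoshenko equations}
A clamped Timoshenko beam whose bending moment depends on its past curvature is described by
\begin{equation}\label{eq:orig}
\begin{aligned}
&\rho_1\phi_{tt}-k(\phi_x+\psi)_x=f,\\
&\rho_2\psi_{tt}-b\psi_{xx}+\int_0^\infty g(s)\psi_{xx}(t-s)\dd s+k(\phi_x+\psi)=h
\end{aligned}
\end{equation}
for $0<x<1$, with $\phi=\psi=0$ at both ends. The unknowns are the deflection $\phi$ and the rotation $\psi$. The constants $\rho_1,\rho_2,k,b$ are positive, $f$ and $h$ are disturbances, and the relaxation function $g$ is the only source of dissipation.

The qualitative theory for $f=h=0$ is well developed. The role of the equal wave speed condition $k/\rho_1=b/\rho_2$ was identified in \cite{ABRR} for finite memory and in \cite{RF} for infinite memory. Under this condition, Conti, Dell'Oro and Pata \cite{CDP} proved that the system is exponentially stable if and only if $g(t+s)\le Ce^{-\alpha t}g(s)$ for all $t,s\ge0$ and some $C,\alpha>0$. These results decide whether the decay is exponential, but not how fast it can be.

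Sharp rates are known for some related models. For a string with viscous damping, Cox and Zuazua \cite{CZ} identified the rate with the spectral abscissa, and Castro and Cox \cite{CC} showed that a suitable damping makes it arbitrarily large. The rate of a Timoshenko beam with a given constant friction is described in \cite{RR}, and that of a given standard linear solid in \cite{PS}. For the abstract viscoelastic wave equation, the rate of the semigroup is compared with that of the kernel in \cite{CDP2}. The dependence of the rate on the length of a truncated history is found in \cite{Bo} for an Euler--Bernoulli beam. To our knowledge, the rate of \eqref{eq:orig} has not been optimized over $g$, even in order of magnitude.

\subsection{Input-to-state stability for Timoshenko equations}
Integral input-to-state stability (iISS) is due to Sontag \cite{So}, and a polynomial version was introduced by Wakaiki \cite{Wa}. Guo and Zheng \cite{GZ} studied these properties for \eqref{eq:orig} with equal wave speeds. They assume $g'\le-k_0H(g)$, where $H$ satisfies the Tolksdorf condition
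\begin{equation}\label{eq:tolk}
1\le\delta_0\le \frac{yH'(y)}{H(y)}\le\delta_1<\frac32,\qquad y>0.
\end{equation}
For $\delta_1=1$, they prove that the state $X$ obeys the exponential iISS (EiISS) estimate
\begin{equation}\label{eq:GZ}
\|X(t)\|\le Ce^{-Mt/2}\|X(0)\|+C\Big(\int_0^t\big(\|f\|_{L^2}^2+\|h\|_{L^2}^2\big)\dd s\Big)^{1/2}.
\end{equation}
For $\delta_1>1$, they obtain a polynomial iISS (PiISS) estimate with the same kind of disturbance term. The constants come from a Lyapunov functional and depend on the beam and on $g$. This leaves two questions. How large can the rate be made, and how small the gain, by the choice of $g$? And does the threshold $\frac32$ in \eqref{eq:tolk} correspond to a change in the behavior of the beam?

\subsection{Challenges and contributions of the present paper}
There are three difficulties.
\begin{itemize}
\item A limit on the rate must hold for every $g$ and every prefactor in \eqref{eq:GZ}. We therefore have to locate spectrum without knowing $g$, and the clamped ends prevent a Fourier decomposition.
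\item Matching examples require estimates with the correct dependence on both the beam and $g$.
\item An exact optimum requires control of every eigenvalue, including the side from which the eigenvalues approach their asymptote.
\end{itemize}
All our results concern clamped ends, equal wave speeds, and positive nonincreasing $g\in C^1([0,\infty))$ with $\int g<b$. We put $\kappa=\sqrt{k/b}$, measure time in wave transit times, and measure the state in the energy norm. The contributions are as follows.
\begin{itemize}
\item For every $\kappa>0$, the best rate and the reciprocal of the best squared gain are comparable to $\min\{\kappa^2,\kappa^{-1}\}$, with absolute constants. One explicit $g$ attains both orders (Theorem~\ref{thm:1}).
\item For sufficiently small $\kappa$, we solve the optimization problem for the rate exactly. A single exponential is a maximizer (Theorem~\ref{thm:2}).
\item For large $\kappa$, we find the order of the best gain among the functions satisfying the differential inequality of \cite{GZ} with equality, for every upper Tolksdorf exponent. This order is the same for all exponents below $\frac32$, starts to improve exactly at $\frac32$, and reaches the unrestricted optimum exactly for exponents above $2$ (Theorem~\ref{thm:3}).
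\end{itemize}
The last result comes from a conflict between two vibrations of a slender beam. Its first bending mode has frequency of order $\kappa^{-1}$, while its second spectrum \cite{TC} begins at frequency $\kappa$. The memory must damp both, and the Tolksdorf exponent limits how many time scales it can cover.

\subsection{Organization of the paper}
Section~\ref{sec:2} contains the setting and the theorems. Section~\ref{sec:3} relates the rate and the gain to a boundary value problem. Section~\ref{sec:4} constructs weakly damped modes and proves estimates uniform in the parameters. The theorems are proved in Section~\ref{sec:5}, and Section~\ref{sec:6} lists what remains open.

\medskip\noindent\textbf{Notation.} Spaces are complex. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$ or $L^2(0,1)^2$, linear in the first argument. Let $\cV=H_0^1(0,1)^2$ and $e_n(x)=\sqrt2\sin n\pi x$. The relation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Implied constants are absolute unless stated otherwise.

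\section{Problem formulation and main results}\label{sec:2}

\subsection{Problem formulation}
\begin{assumption}
The wave speeds are equal: $k/\rho_1=b/\rho_2=c_0^2$.
\end{assumption}
Put $\kappa=\sqrt{k/b}$ and $u=\kappa\phi$, and take $c_0t$ as the new time. Rename $g(\cdot/c_0)/(bc_0)$, $f/\sqrt{kb}$ and $h/b$ as $g$, $f$ and $h$. With the history variable $\eta^t(s)=\psi(t)-\psi(t-s)$ of \cite{Da}, system \eqref{eq:orig} becomes
\begin{equation}\label{eq:sys}
u_{tt}=Q_x+f,\qquad
\psi_{tt}=\hat b\psi_{xx}+\int_0^\infty g(s)\eta_{xx}(s)\dd s-\kappa Q+h,\qquad
\eta_t+\eta_s=\psi_t,
\end{equation}
with Dirichlet conditions, where
\[
Q=u_x+\kappa\psi,\qquad g_0=\int_0^\infty g(s)\dd s,\qquad \hat b=1-g_0 .
\]
\begin{assumption}
The function $g$ belongs to the class $\cG$ of positive nonincreasing functions in $C^1([0,\infty))$ with $g_0<1$. We write $\gamma=g(0)$.
\end{assumption}
The class $\cG$ contains all the relaxation functions of \cite{GZ}. Set $W=(u,\psi)$, $V=W_t$, $F=(f,h)$ and $X=(W,V,\eta)$. The state space $\cH=\cV\times L^2(0,1)^2\times L^2_g(0,\infty;H_0^1(0,1))$ carries the energy norm
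\[
\|X\|_{\cH}^2=\|V\|^2+\|Q\|^2+\hat b\|\psi_x\|^2+\|\eta\|_g^2,\qquad
\|\eta\|_g^2=\int_0^\infty g(s)\|\eta_x(s)\|^2\dd s .
\]
We use the following facts from \cite[Section 3]{CDP} and \cite[Section 3]{GZ}. System \eqref{eq:sys} reads $\dot X=\cA X+\cB F$, where $\cB F=(0,F,0)$ and $\cA$ generates a contraction semigroup $T(t)$. The domain of $\cA$ is given by $V\in\cV$, $u\in H^2$, $\hat b\psi+\int g\eta\dd s\in H^2$, $\eta_s\in L^2_g$ and $\eta(0)=0$. Strong solutions satisfy
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}\|X\|_{\cH}^2=\int_0^\infty g'(s)\|\eta_x(s)\|^2\dd s+2\re\langle F,V\rangle ,
\end{equation}
and mild solutions satisfy
\begin{equation}\label{eq:rep}
\eta^t(s)=\eta^0(s-t)+\psi(t)-\psi(0),\qquad s>t .
\end{equation}

\begin{definition}
The \emph{rate} of \eqref{eq:sys} is $\omega(\kappa,g)=-\lim_{t\to\infty}t^{-1}\log\|T(t)\|$. The \emph{squared gain} $\Gamma(\kappa,g)\in(0,\infty]$ is the least constant such that
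\[
\|X(t)\|_{\cH}^2\le\Gamma(\kappa,g)\int_0^t\|F(s)\|^2\dd s
\]
for all $t>0$ and all $F\in L^2(0,t;L^2(0,1)^2)$, when $X(0)=0$.
\end{definition}

\begin{remark}
Real and complex data give the same $\omega$ and $\Gamma$. Since bounded histories are dense, every estimate of the form \eqref{eq:GZ} has $M\le2c_0\omega$, whichever equivalent norm is used. In the original variables, $\Gamma/c_0$ is the best constant bounding twice the energy by $\int_0^t(\|f\|^2/\rho_1+\|h\|^2/\rho_2)\dd s$ for zero initial data. Lower bounds on $\Gamma$ therefore apply to the disturbance terms of both the EiISS and the PiISS estimates of \cite{GZ}.
\end{remark}

\begin{definition}
For $\delta\ge1$, let $\cT_\delta$ consist of those $g\in\cG$ that solve $g'=-H(g)$ for some positive $H\in C^1((0,\infty))$ with $1\le yH'(y)/H(y)\le\delta$ for all $y>0$.
\end{definition}
Thus $\cT_1$ consists of single exponentials. For $1<\delta<2$, the class $\cT_\delta$ contains the power laws $\gamma(1+s/\tau)^{-1/(\delta-1)}$ of mass less than one.

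\subsection{Main results}
Let $\Lambda(\kappa)=\min\{\kappa^2,\kappa^{-1}\}$. Let $\nu_0\approx22.37$ be the square of the first positive root of $\cos p\cosh p=1$.

\begin{theorem}\label{thm:1}
There are absolute constants $c,C>0$ such that the following holds for every $\kappa>0$.
\begin{enumerate}[(i)]
\item Every $g\in\cG$ satisfies
\[
\Gamma(\kappa,g)\ge\max\Big\{\frac{2}{5\kappa^2},\frac{\kappa}{35}\Big\},\qquad
\omega(\kappa,g)\le\min\Big\{C\kappa^2,\ \frac{\nu_0}{2\kappa}+\frac{C}{\kappa^3}\Big\}.
\]
\item Let $K=\max\{1,\kappa\}$ and $g_\kappa(s)=\frac14\big(Ke^{-Ks}+K^{-1}e^{-s/K}\big)$. For $g=g_\kappa$, every mild solution satisfies
\[
\|X(t)\|_{\cH}\le2e^{-c\Lambda(\kappa)t}\|X(0)\|_{\cH}+\Big(\frac{C}{\Lambda(\kappa)}\int_0^t\|F(s)\|^2\dd s\Big)^{1/2},\qquad t\ge0 .
\]
\end{enumerate}
Consequently, $\sup_{g\in\cG}\omega(\kappa,g)\asymp\Lambda(\kappa)$ and $\inf_{g\in\cG}\Gamma(\kappa,g)\asymp1/\Lambda(\kappa)$.
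\end{theorem}

In particular, $\Gamma>1/15$ and $\omega\lesssim1$ for all $\kappa$ and all $g\in\cG$. To state the exact result, define
\[
\Omega(\kappa,\gamma)=\frac\gamma4-\arsinh\Big(\frac\gamma4\Big|\frac{\sinh\mu}{\mu}\Big|\Big),\qquad
\mu^2=\frac{\gamma^2-4\kappa^2}{16},\qquad
R(\gamma)=\frac{\gamma-4\tanh(\gamma/4)}{2\gamma^2}.
\]
Here $\mu$ may be imaginary, and $\sinh\mu/\mu=1$ at $\mu=0$. Let $R_*=\max_{\gamma>0}R(\gamma)\approx0.0331$.

\begin{theorem}\label{thm:2}
For all $\kappa>0$ and $g\in\cG$, we have $\omega(\kappa,g)\le\Omega(\kappa,g(0))$. Moreover, there are absolute constants $\kappa_0,\beta_0>0$ such that
\[
\max_{g\in\cG}\omega(\kappa,g)=\max_{\gamma>0}\Omega(\kappa,\gamma)\qquad\text{for }0<\kappa\le\kappa_0 .
\]
If $\gamma$ attains the right-hand side, then $g(s)=\gamma e^{-(\gamma+\beta_0)s}$ attains the left-hand side. The common value is $(R_*+o(1))\kappa^2$ as $\kappa\to0$.
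\end{theorem}

\begin{theorem}\label{thm:3}
Let $\delta\ge1$. For all sufficiently large $\kappa$, and with constants depending only on $\delta$,
\[
\inf_{g\in\cT_\delta}\Gamma(\kappa,g)\asymp L_\delta(\kappa):=
\begin{cases}
\kappa^2,&1\le\delta<\frac32,\\
\kappa^2/\sqrt{\log\kappa},&\delta=\frac32,\\
\kappa^{1/(\delta-1)},&\frac32<\delta<2,\\
\kappa\sqrt{\log\kappa},&\delta=2,\\
\kappa,&\delta>2 .
\end{cases}
\]
This order is attained by functions in $\cT_\delta$ that also satisfy $g'\le-g/L_\delta(\kappa)$.
\end{theorem}

\begin{remark}
Every function constructed in these theorems satisfies $g'\le-k_0g$ for some $k_0>0$, so it is covered by the EiISS result of \cite{GZ}. In particular, the equality in the definition of $\cT_\delta$ matters: $g_\kappa$ satisfies the inequality of \cite{GZ} with $\delta_1=1$. For large $\kappa$, its squared gain is smaller by a factor of order at least $\kappa$ than that of any single exponential.
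\end{remark}

\section{Frequency-domain analysis}\label{sec:3}
Let $m=m(\lambda)=1-\int_0^\infty g(s)e^{-\lambda s}\dd s$. Integration by parts gives
\begin{equation}\label{eq:m}
\lambda(1-m(\lambda))=\int_0^\infty|g'(s)|\,(1-e^{-\lambda s})\dd s .
\end{equation}
For $\re\lambda\ge0$ we have $|1-m|\le g_0$, and so $\re m\ge\hat b$. Suppose that $\int g|e^{-\lambda s}|^2\dd s<\infty$. Then $(\lambda-\cA)X=\cB F$ holds if and only if $X=(W,V,(1-e^{-\lambda s})\psi)$, where $V=\lambda W$ and $W\in\cV$ solves
\begin{equation}\label{eq:bvp}
\lambda^2u-Q'=f,\qquad \lambda^2\psi-m\psi''+\kappa Q=h .
\end{equation}
The weak form of \eqref{eq:bvp} is $\lambda^2\langle W,\cdot\rangle+\mathfrak a_m(W,\cdot)=\langle F,\cdot\rangle$, where
\[
\mathfrak a_m(W,\widetilde W)=\langle Q,\widetilde Q\rangle+m\langle\psi',\widetilde\psi'\rangle .
\]
Testing with $V$ yields
\begin{equation}\label{eq:test}
\lambda\|V\|^2+\bar\lambda\|Q\|^2+\bar\lambda m\|\psi'\|^2=\langle F,V\rangle .
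\end{equation}
For $\re\lambda>0$, let $Y(\lambda)=\cB^*(\lambda-\cA)^{-1}\cB$ be the map $F\mapsto V$. The first lemma is a standard passivity argument.

\begin{lemma}\label{lem:Y}
\begin{enumerate}[(i)]
\item For $\re\lambda>0$, we have $\Gamma\ge2\re\lambda\,\|Y(\lambda)\|^2$.
\item Suppose that every solution of \eqref{eq:bvp} with $\lambda=i\xi$, $\xi>0$, satisfies $\|V\|\le Y_*\|F\|$. Then $\Gamma\le2Y_*$, and solutions of \eqref{eq:sys} with $F=0$ satisfy $\int_0^\infty\|V\|^2\dd t\le2Y_*\|X(0)\|_{\cH}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\|F_0\|=1$. The input $e^{\lambda(s-t)}F_0$ on $[0,t]$ has squared $L^2$ norm at most $1/(2\re\lambda)$. It produces $X(t)=\int_0^te^{-\lambda s}T(s)\cB F_0\dd s$, which tends to $(\lambda-\cA)^{-1}\cB F_0$ as $t\to\infty$.

(ii) For $\re\lambda\ge0$, the weak form of \eqref{eq:bvp} is a compact perturbation of a coercive form and depends continuously on $\lambda$. It is injective on the imaginary axis, by the hypothesis and conjugation if $\lambda\ne0$, and by coercivity if $\lambda=0$. Hence $Y$ extends continuously to $\re\lambda\ge0$.

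For $\|F_0\|=1$, the harmonic function $\re\langle Y(\lambda)F_0,F_0\rangle$ lies between $0$ and $1/\re\lambda$. By the Herglotz representation, it is the Poisson integral of its boundary values, so it is at most $Y_*$. Apply Plancherel's theorem on $\re\lambda=\sigma$ to an input supported in $[0,t]$, and let $\sigma\downarrow0$. The velocity $V_F$ of the solution with zero initial state then satisfies
\[
\re\int_0^t\langle F,V_F\rangle\dd s\le Y_*\int_0^t\|F\|^2\dd s .
\]
By \eqref{eq:energy} and approximation, $\|X(t)\|_{\cH}^2\le\|X(0)\|_{\cH}^2+2\re\int_0^t\langle F,V\rangle\dd s$ for every mild solution. Thus $\Gamma\le2Y_*$.

Finally, let $V$ be the velocity of $T(\cdot)X(0)$. Apply the last inequality to the solution with the same initial state and input $F=-V/(2Y_*)$. Its velocity is $V+V_F$, so
\[
0\le\|X(0)\|_{\cH}^2-\frac1{Y_*}\int_0^t\|V\|^2\dd s+\frac1{2Y_*}\int_0^t\|V\|^2\dd s.\qedhere
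\]
\end{proof}

The next lemma records what a positive rate implies about $m$. The first step of its proof is a form of the argument in \cite[Section 4]{CDP}.

\begin{lemma}\label{lem:spec}
Suppose that $\omega=\omega(\kappa,g)>0$, and let $\mathbb H=\{\re\lambda>-\omega\}$. Then $m$ is holomorphic on $\mathbb H$ and $|1-m|<1$ there. For $\lambda\in\mathbb H$ and $F=0$, problem \eqref{eq:bvp} has only the zero solution. Moreover, $\lambda(1-m(\lambda))\to\gamma$ as $\im\lambda\to\infty$, locally uniformly in $\re\lambda>-\omega$.
\end{lemma}
\begin{proof}
Take $F=0$ and $X(0)=(0,0,\eta^0)$, with $\eta^0(s)=e_1$ on $(0,1)$, $\eta^0(s)=-e_1$ on $(1,2)$, and $\eta^0(s)=0$ otherwise. By \eqref{eq:rep} and the parallelogram law, $\|X(t)\|_{\cH}^2\ge2\pi^2g(t+2)$. Hence $g(t)=O(e^{-2\alpha t})$ for every $\alpha<\omega$. It follows that $m$ is holomorphic on $\mathbb H$, that \eqref{eq:m} converges absolutely there, and that the reduction to \eqref{eq:bvp} is valid there. The limit follows from the Riemann--Lebesgue lemma. Uniqueness holds because $\mathbb H$ lies in the resolvent set of $\cA$.

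Suppose that $m(\lambda)=0$ at a real point $\lambda\in\mathbb H$. Put $u_n=n^{-2}(1-\cos2\pi nx)$ and $W_n=(u_n,-u_n'/\kappa)$. Then $Q_n=0$, so $W_n$ solves \eqref{eq:bvp} with $F=\lambda^2W_n\to0$ in $L^2$. However, $\|\psi_n'\|$ is a positive constant. This contradicts the boundedness of $(\lambda-\cA)^{-1}$. Since $m(0)>0$, we conclude that $m>0$ on $(-\omega,\infty)$. Therefore $|1-m(\lambda)|\le1-m(\re\lambda)<1$ on $\mathbb H$.
\end{proof}

We now introduce the characteristic determinant. Let $F=0$, $\lambda m\ne0$ and $a=\lambda/m-\lambda$. Problem \eqref{eq:bvp} is equivalent to $\mathbf y'=(\lambda J+B)\mathbf y$ for $\mathbf y=(\lambda u,\lambda\psi,Q,m\psi')^\top$, where
\[
J=\begin{pmatrix}0&0&1&0\\0&0&0&1\\1&0&0&0\\0&1&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}0&-\kappa&0&0\\0&0&0&a\\0&0&0&0\\0&0&\kappa&0\end{pmatrix},
\]
and the first two components vanish at $x=0,1$. A nonzero solution exists exactly when $D(\lambda,a,\kappa)=0$, where $D$ is the determinant of the upper right $2\times2$ block of $e^{\lambda J+B}$. Conjugation by $\diag(1,-1,1,-1)$ shows that $D$ is even in $\kappa$. The next lemma is a version of the usual high-frequency reduction for hyperbolic systems; compare \cite{NRL}.

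\begin{lemma}\label{lem:det}
There is a function $\Delta(z,\varepsilon,a,\kappa)$, holomorphic for $|\varepsilon|\|B\|<1/2$, even in $\kappa$, and real for real arguments, such that
\[
D(\lambda,a,\kappa)=\Delta(z,1/\lambda,a,\kappa)\qquad\text{if }\lambda=in\pi+z,\ n\in\mathbb N,\ |\lambda|>2\|B\| .
\]
It satisfies $\Delta(0,\varepsilon,a,0)=0$ and $\Delta(z,0,\gamma,0)=\sinh z\,\sinh(z+\gamma/2)$. For $\kappa,\gamma>0$, the entire function $\Delta(\cdot,0,\gamma,\kappa)$ is not identically zero and vanishes at $-\Omega(\kappa,\gamma)$. Finally, $0\le\Omega(\kappa,\gamma)\le\kappa/2$, and
\begin{equation}\label{eq:Omega}
\Omega(\kappa,\gamma)\le\frac{\kappa^2R(\gamma)}{1-\kappa^2/24}\quad(0<\kappa\le1),\qquad
\lim_{\kappa\to0}\kappa^{-2}\Omega(\kappa,\gamma)=R(\gamma).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi_\pm$ be the Riesz projections of $J+\varepsilon B$ for the eigenvalues near $\pm1$. The matrices $C_\pm=\varepsilon^{-1}(J+\varepsilon B\mp I)\Pi_\pm$ are holomorphic, also at $\varepsilon=0$, where they equal $\Pi_\pm B\Pi_\pm$. For $\varepsilon=1/\lambda$,
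\[
e^{\lambda J+B}=(-1)^n\big(e^ze^{C_+}\Pi_++e^{-z}e^{C_-}\Pi_-\big).
\]
Define $\Delta$ as the determinant of the upper right block of the matrix in parentheses. It is real for real arguments, and the conjugation used for $D$ shows that it is even in $\kappa$. For $\kappa=0$ the block is diagonal with first entry $\sinh z$.

At $\varepsilon=0$, the range of $\Pi_\pm$ consists of the vectors $(\mathbf p,\pm\mathbf p)$ with $\mathbf p\in\mathbb C^2$. On it, $C_\pm$ acts on $\mathbf p$ by
\[
G_\pm=\frac12\begin{pmatrix}0&-\kappa\\ \kappa&\pm a\end{pmatrix}.
\]
Take $a=\gamma$ and $E=e^{G_-}$. Since $G_+=-G_-^\top$, the block equals
\[
\tfrac12\big(e^ze^{G_+}-e^{-z}e^{G_-}\big)=\tfrac12e^{-z}(E^\top)^{-1}\big(e^{2z}I-E^\top E\big).
\]
This gives the formula at $\kappa=0$. It also shows that $\Delta(\cdot,0,\gamma,\kappa)\not\equiv0$ vanishes at $z=\log\|E\|$.

To compute $\|E\|$, write $G_-=-\frac\gamma4I+G_0$. The matrix $G_0$ has trace zero and $G_0^2=\mu^2I$. Thus $e^{G_0}=(\cosh\mu)I+\mu^{-1}(\sinh\mu)G_0$ has determinant $1$ and squared Frobenius norm $2+\gamma^2\sinh^2\mu/(4\mu^2)$. Its singular values are therefore $e^{\pm\alpha}$ with $\sinh\alpha=\frac\gamma4|\sinh\mu/\mu|$, which means $\|E\|=e^{-\Omega}$. Since $G_-$ is dissipative, $\Omega\ge0$. Since $\det G_-=\kappa^2/4$, some eigenvalue of $G_-$ has modulus at most $\kappa/2$, so $\Omega\le\kappa/2$.

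Let $\kappa\le1$ and $x=\gamma/4$. The product formula for $\sinh$ gives $x\sinh\mu/\mu=\Theta\sinh x$, where
\[
\Theta=\prod_{j\ge1}\Big(1-\frac{\kappa^2}{4(x^2+\pi^2j^2)}\Big),\qquad
\theta:=\sum_{j\ge1}\frac{\kappa^2}{4(x^2+\pi^2j^2)}=\kappa^2\,\frac{x\coth x-1}{8x^2}\le\frac{\kappa^2}{24}.
\]
We have $1-\theta\le\Theta\le1$ and $\Theta=1-\theta+O(\kappa^4)$. Moreover,
\[
\Omega=x-\arsinh(\Theta\sinh x)=\int_\Theta^1\tanh\big(\arsinh(v\sinh x)\big)\frac{\mathrm dv}{v}.
\]
The hyperbolic tangent in the integrand is at most $\tanh x$, with equality at $v=1$. As $\theta\tanh x=\kappa^2R(\gamma)$, both parts of \eqref{eq:Omega} follow.
\end{proof}

\section{Construction of auxiliary modes and a priori estimates}\label{sec:4}

\subsection{Weakly damped modes}
For $0<r\le1$, an \emph{$r$-mode with frequency $\xi>0$} is an element $W_0=(u_0,\psi_0)\in\cV$ with $\|W_0\|=1$ and $\mathfrak a_r(W_0,\cdot)=\xi^2\langle W_0,\cdot\rangle$. It is a vibration of the elastic beam with bending stiffness $r$. The memory acts only through $\psi_0'$, so we look for modes in which this is small.

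\begin{lemma}\label{lem:modes}
\begin{enumerate}[(i)]
\item An $r$-mode of lowest frequency satisfies $r\|\psi_0'\|^2\le\xi^2\le504r/\kappa^2$.
\item There is a $1$-mode with $\|\psi_0'\|\le2\kappa\xi/(3\pi)$.
\item For sufficiently large $\kappa$, there is a $1$-mode with $\xi>\kappa$ and $\|\psi_0'\|\lesssim1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Insert $(u,-u'/\kappa)$ with $u=x^2(1-x)^2$ in the Rayleigh quotient. Here $Q=0$, $\|u''\|^2=4/5$ and $\|u\|^2=1/630$.

(ii) The map $(u,\psi)(x)\mapsto(u,-\psi)(1-x)$ preserves $\mathfrak a_1$ and the $L^2$ norm. Take a $1$-mode of lowest frequency among the functions fixed by this map. The test function $(e_1,0)$ gives $\xi\le\pi$. Since $\psi_0(1/2)=0$, we have $\|\psi_0\|\le\|\psi_0'\|/(2\pi)$. Also $\|Q_0\|\le\xi$. Testing with $(0,\psi_0)$ gives
\[
\tfrac34\|\psi_0'\|^2\le\|\psi_0'\|^2-\xi^2\|\psi_0\|^2=-\kappa\langle Q_0,\psi_0\rangle\le\frac{\kappa\xi}{2\pi}\|\psi_0'\| .
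\]

(iii) For $p_-\in[\pi/2,5\pi/2]$, define $\xi>\kappa$ and $p_+>0$ by $p_\pm^2=\xi^2\pm\kappa\xi$. Then $p_+=\sqrt2\kappa+O(1/\kappa)$ uniformly in $p_-$. With $y=x-1/2$ and $\vartheta\in\{0,\pi/2\}$, the functions
\[
W_\pm=\big(p_\pm\cos(p_\pm y+\vartheta),\ \pm\xi\sin(p_\pm y+\vartheta)\big)
\]
have $Q_\pm=-\xi^2\sin(p_\pm y+\vartheta)$. They solve the differential equations in \eqref{eq:bvp} with $m=1$, $\lambda=i\xi$ and $F=0$. Put $\theta_\pm=p_\pm/2+\vartheta$. For large $\kappa$, we can choose $\vartheta$ so that $|\cos\theta_+|\ge1/2$ for all $p_-$. Let
\[
W=W_--\alpha W_+,\qquad \alpha=\frac{p_-\cos\theta_-}{p_+\cos\theta_+}=O(1/\kappa).
\]
At $y=1/2$ we have $u=0$ and $\psi=-\xi(\sin\theta_-+\alpha\sin\theta_+)$. As $p_-$ varies, $\theta_-$ covers $[3\pi/4,5\pi/4]$, so the latter value vanishes for some $p_-$. Each component of $W$ is even or odd in $y$, hence $W\in\cV$ for this $p_-$. Finally, $\|\psi'\|\le\xi(p_-+|\alpha|p_+)\lesssim\xi$ and $\|W\|\ge\|\psi\|\gtrsim\xi$. Normalizing $W$ completes the proof.
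\end{proof}

We next turn modes into lower bounds for the gain. The weighted Cauchy--Schwarz inequality in the proof is similar to one used in \cite{JLX}.

\begin{lemma}\label{lem:lower}
Let $g\in\cG$.
\begin{enumerate}[(i)]
\item We have $\Gamma\ge\gamma/(8\kappa^2)$.
\item Let $s_0\ge0$, with $g'<0$ on $[0,s_0)$, and put $r=1-\int_0^{s_0}(g(s)-g(s_0))\dd s$. Let $W_0$ be an $r$-mode with frequency $\xi$. Then $\Gamma\ge1/(8\sigma)$ for every $\sigma>0$ such that
\begin{equation}\label{eq:cond}
2\|\psi_0'\|^2\Big(\int_0^{s_0}\frac{g^2}{|g'|}\dd s+\frac{g(s_0)}{\sigma^2+\xi^2}\Big)\le\sigma .
\end{equation}
\item Every $1$-mode satisfies $\Gamma\ge\xi^2/(16\gamma\|\psi_0'\|^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda=\sigma+i\xi$ with $\sigma>0$, and put $d=\re(\bar\lambda m)$ and $w(s)=1-e^{-\lambda s}$. Since $m=\hat b+\int gw\dd s$ and $w'=\lambda(1-w)$, integration by parts gives
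\begin{equation}\label{eq:diss}
\int_0^\infty|g'||w|^2\dd s=2\re\Big(\bar\lambda\int_0^\infty gw\dd s\Big)-2\sigma\int_0^\infty g|w|^2\dd s\le2d .
\end{equation}
Suppose that a solution of \eqref{eq:bvp} with $\|F\|=1$ satisfies
\begin{equation}\label{eq:crit}
1\le2\sigma\|V\|+\sqrt{\sigma d}\,\|\psi'\| .
\end{equation}
By \eqref{eq:test}, $d\|\psi'\|^2\le\|V\|$. Hence $1\le2\sigma\|V\|+(\sigma\|V\|)^{1/2}$, so $\sigma\|V\|\ge1/4$. Lemma~\ref{lem:Y}(i) then gives $\Gamma\ge1/(8\sigma)$. It remains to verify \eqref{eq:crit}, for which we use $|\lambda^2+\xi^2|\le2\sigma|\lambda|$.

(i) Take $\sigma=\kappa^2/\gamma$, $\xi=n\pi$ and $F=(e_n,0)$. Testing the first equation with $e_n$ gives
\[
1=(\lambda^2+\xi^2)\langle u,e_n\rangle-\kappa\langle\psi',e_n\rangle .
\]
By \eqref{eq:m}, $d\to\sigma+\gamma$ as $n\to\infty$. Thus $\kappa^2\le\sigma d$ for large $n$, and \eqref{eq:crit} follows.

(ii) Take $F=W_0$. Testing with $W_0$ gives
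\[
1=(\lambda^2+\xi^2)\langle W,W_0\rangle+(m-r)\langle\psi',\psi_0'\rangle .
\]
Splitting $g$ into $(g-g(s_0))_+$ and $\min\{g,g(s_0)\}$, we find
\[
m-r=\int_0^{s_0}(g-g(s_0))w\dd s-\frac1\lambda\int_{s_0}^\infty|g'|w\dd s .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:diss},
\[
|m-r|^2\le2d\Big(\int_0^{s_0}\frac{g^2}{|g'|}\dd s+\frac{g(s_0)}{|\lambda|^2}\Big).
\]
Hence \eqref{eq:cond} implies \eqref{eq:crit}.

(iii) Apply (ii) with $s_0=0$ and let $\sigma$ decrease to $2\gamma\|\psi_0'\|^2/\xi^2$.
\end{proof}

\subsection{Estimates uniform in the parameters}
\begin{lemma}\label{lem:apriori}
Let $W$ solve \eqref{eq:bvp} with $\lambda=i\xi$, $\xi>0$, and suppose that $S=\im m(i\xi)>0$. Put $K_1=\kappa+(1+\gamma)/\kappa$. Then
\begin{equation}\label{eq:E1}
\|V\|\lesssim\Big(\frac{K_1^2\min\{1,\xi^2\}}{\xi S}+K_1\Big)\|F\| .
\end{equation}
If $\kappa\ge1$ and $\xi\le\kappa$, then also
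\begin{equation}\label{eq:E2}
\|V\|\lesssim\frac{|m|+\xi^2}{\xi S}\|F\| .
\end{equation}
\end{lemma}
\begin{proof}
Write $N=\|V\|=\xi\|W\|$ and $P=\|\psi'\|$. Note that $|\psi|\le P$, $|m|\le2$ and $W\in H^2(0,1)^2$. The real and imaginary parts of \eqref{eq:test} give
\begin{equation}\label{eq:two}
\xi SP^2\le\|F\|N,\qquad N^2\le\|Q\|^2+|m|P^2+\|F\|N/\xi .
\end{equation}

\textbf{Step 1: proof of \eqref{eq:E1}.} Let $\alpha=u'(0)$ and $\rho=\kappa P+\|F\|$. Variation of constants in $u''+\xi^2u=-\kappa\psi'-f$ gives
\begin{equation}\label{eq:voc}
|u|\le|\alpha|+\rho,\qquad |Q-\alpha\cos\xi x|\le2\rho .
\end{equation}
To bound $\alpha$, multiply
\[
\kappa Q=(\psi''+\xi^2\psi)+(m-1)\psi''+h
\]
by $\chi=\sin\pi x\cos\xi x$ and integrate. We have $\chi''+\xi^2\chi=-\pi^2\chi+2\pi\cos\pi x\,(\cos\xi x)'$. Moving both derivatives onto $\chi$, and then integrating the last term by parts once, gives $|\int(\psi''+\xi^2\psi)\chi|\lesssim P$. By \eqref{eq:m},
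\[
\Big|(m-1)\int_0^1\psi''\chi\dd x\Big|\lesssim|m-1|(1+\xi)P\lesssim(1+\gamma)P .
\]
The integral $\int_0^1\chi\cos\xi x\dd x$ is continuous and positive for $\xi\ge0$, and tends to $1/\pi$ as $\xi\to\infty$. It is therefore bounded below by a positive constant. Consequently,
\[
|\alpha|\lesssim\rho+\kappa^{-1}\big((1+\gamma)P+\|F\|\big)\lesssim K_1(P+\|F\|).
\]
Use the first bound in \eqref{eq:voc} if $\xi\le1$. If $\xi\ge1$, use the second bounds in \eqref{eq:voc} and \eqref{eq:two}. In both cases $N\lesssim\min\{1,\xi\}K_1(P+\|F\|)$. The first bound in \eqref{eq:two} and Young's inequality now give \eqref{eq:E1}.

\textbf{Step 2: proof of \eqref{eq:E2}.} There is an absolute $C_0\ge1$ such that, whenever $Q=Q_1'+Q_2\in H^1(0,1)$ and $0<\varepsilon\le1$,
\begin{equation}\label{eq:interp}
\|Q\|\le C_0\big(\varepsilon\|Q'\|+\varepsilon^{-1}\|Q_1\|+\|Q_2\|\big).
\end{equation}
Indeed, divide $(0,1)$ into intervals $I$ of length between $\varepsilon/2$ and $\varepsilon$, and let $\chi_I$ be a rescaled bump function in $I$ with integral one. Then $\|Q-\int Q\chi_I\|_{L^2(I)}\le\varepsilon\|Q'\|_{L^2(I)}$. Integration by parts gives $|I|^{1/2}|\int Q\chi_I|\lesssim\varepsilon^{-1}\|Q_1\|_{L^2(I)}+\|Q_2\|_{L^2(I)}$. Squaring and summing proves \eqref{eq:interp}.

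Apply \eqref{eq:interp} with $Q_1=m\psi'/\kappa$, $Q_2=(\xi^2\psi+h)/\kappa$ and $\varepsilon=1/(2C_0\kappa)$. Since $\|Q'\|\le\xi N+\|F\|$ and $\xi\le\kappa$,
\[
\|Q\|\le\tfrac12N+C\big((|m|+\xi)P+\|F\|\big).
\]
Insert this in \eqref{eq:two} and use $S\le|m|$. We obtain
\[
N^2\lesssim\frac{|m|+\xi^2}{\xi S}\|F\|N+\|F\|^2 .
\]
As $(|m|+\xi^2)/(\xi S)\ge2|m|^{-1/2}\ge1$, estimate \eqref{eq:E2} follows.
\end{proof}

Put $A(t)=\int_0^tsg(s)\dd s$. The following criterion will be applied to all our examples with $\kappa\ge1$.

\begin{lemma}\label{lem:suff}
Let $L\ge\kappa\ge1$, and let $g\in\cG$ be convex with $g'\le-g/L$. Suppose that
\begin{equation}\label{eq:suff}
\gamma\lesssim\kappa,\qquad g(1/\kappa)\gtrsim\kappa^2/L,\qquad A(L)\gtrsim\kappa^2/L,\qquad\hat b\le\kappa^2/L^2 .
\end{equation}
Then the hypothesis of Lemma~\ref{lem:Y}(ii) holds with $Y_*\lesssim L$. The constant depends only on those in \eqref{eq:suff}.
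\end{lemma}
\begin{proof}
We begin with an estimate of the type proved in \cite{SW}. For all $v,\xi>0$, we have $\int_0^v(1-\cos\xi s)\dd s\gtrsim\int_0^v\min\{1,\xi s\}^2\dd s$. Since $|g'|$ is nonincreasing, it is a superposition of indicator functions of such intervals. With $t=1/\xi$, formula \eqref{eq:m} therefore gives
\begin{equation}\label{eq:SW}
\xi S=\int_0^\infty|g'|(1-\cos\xi s)\dd s\gtrsim\int_0^\infty|g'|\min\{1,\xi s\}^2\dd s=\frac{2A(t)}{t^2}\ge g(t).
\end{equation}
Also $K_1\lesssim\kappa$. If $\xi\le1/L$, the factor in \eqref{eq:E1} is $\lesssim\kappa^2/A(L)+\kappa\lesssim L$. If $\xi\ge\kappa$, it is $\lesssim\kappa^2/g(1/\kappa)+\kappa\lesssim L$.

For $1/L\le\xi\le\kappa$ we use \eqref{eq:E2}. First, $\xi/S\lesssim1/A(1/\kappa)\le2\kappa^2/g(1/\kappa)\lesssim L$. Second,
\[
|m|\le\hat b+\int_0^\infty g(s)\min\{2,\xi s\}\dd s\le\hat b+\frac{A(t)}t+2Lg(t).
\]
The last two terms are $\lesssim LA(t)/t^2$. So is the first, because $\hat b\lesssim A(L)/L$ and $A(t)/t^2=\int_0^1vg(tv)\dd v$ is nonincreasing. By \eqref{eq:SW}, $|m|\lesssim L\xi S$.
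\end{proof}

\subsection{Eigenvalues for a single exponential}
For $g(s)=\gamma e^{-(\gamma+\beta)s}$ we have
\[
m(\lambda)=\frac{\lambda+\beta}{\lambda+\beta+\gamma},\qquad a=\frac{\gamma}{1+\beta/\lambda}.
\]
We show that the eigenvalues issuing from $in\pi$ all lie to the left of their asymptote.

\begin{proposition}\label{prop:eig}
Let $I\subset(0,\infty)$ be a compact interval. There is $\beta_0>0$ with the following property. For $\gamma\in I$, $0<\kappa\le\beta_0$, $0\le\beta\le\beta_0$ and $n\ge1$, the function $\lambda\mapsto D(\lambda,\gamma/(1+\beta/\lambda),\kappa)$ has a zero $\lambda_n$ such that
\[
|\lambda_n-in\pi|\le C_I\kappa^2,\qquad \re\lambda_n<-\Omega(\kappa,\gamma).
\]
\end{proposition}
\begin{proof}
\textbf{Step 1: dependence on the parameters, uniformly in $n$.} At $\kappa=0$,
\[
D=\sinh\lambda\cdot(\lambda+a)\frac{\sinh\sqrt{\lambda(\lambda+a)}}{\sqrt{\lambda(\lambda+a)}} .
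\]
For $\beta=0$ and $\lambda=in\pi$, the number $\lambda(\lambda+a)$ is not real, so $in\pi$ is a simple zero. The implicit function theorem gives a holomorphic zero $\lambda_n(\kappa,\gamma,\beta)$ near $\{0\}\times I\times\{0\}$. It is even in $\kappa$ and equals $in\pi$ at $\kappa=0$.

To treat all large $n$ at once, introduce a complex variable $\theta$ and consider
\[
\Delta\Big(z,\varepsilon,\frac{\gamma}{1+\beta\varepsilon},\kappa\Big)=0,\qquad\varepsilon=\frac{\theta}{1+\theta z}.
\]
By Lemma~\ref{lem:det}, $z=0$ is a simple zero when $\theta=\kappa=0$. We obtain a holomorphic zero $z=Z(\theta,\kappa,\gamma,\beta)$ for small $\theta,\kappa,\beta$ and $\gamma$ near $I$. By uniqueness, $Z$ is real for real arguments, even in $\kappa$, and zero at $\kappa=0$. Likewise, $Z(0,\kappa,\gamma,\beta)=-\Omega(\kappa,\gamma)$ for real parameters. For large $n$ we have $\lambda_n=in\pi+Z(\theta_n,\kappa,\gamma,\beta)$, where $\theta_n=1/(in\pi)$.

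These properties show that
\[
Z_2(\theta,\kappa,\gamma,\beta)=\frac{Z(\theta,\kappa,\gamma,\beta)+Z(-\theta,\kappa,\gamma,\beta)-2Z(0,\kappa,\gamma,\beta)}{2\theta^2\kappa^2}
\]
is holomorphic. For real parameters, define
\[
\Xi_n(\kappa,\gamma,\beta)=-n^2\kappa^{-2}\big(\re\lambda_n+\Omega(\kappa,\gamma)\big).
\]
Each $\Xi_n$ extends continuously to $\kappa=0$. Since $\bar\theta_n=-\theta_n$, we have $\Xi_n=\pi^{-2}Z_2(\theta_n,\kappa,\gamma,\beta)$ for large $n$. Hence the family $(\Xi_n)_{n\ge1}$ is bounded and equicontinuous on a compact neighborhood of $\{0\}\times I\times\{0\}$. On the same neighborhood, $|\lambda_n-in\pi|\le C_I\kappa^2$. It remains to prove that
\begin{equation}\label{eq:goal}
\inf_{n\ge1,\ \gamma\in I}\Xi_n(0,\gamma,0)>0 .
\end{equation}

\textbf{Step 2: the second-order coefficient.} Let $\beta=0$ and $R_n=-\lim_{\kappa\to0}\kappa^{-2}\re\lambda_n$. By \eqref{eq:Omega}, $\Xi_n(0,\gamma,0)=n^2(R_n-R(\gamma))$. In particular, $R_n\to R(\gamma)$.

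As $\kappa\to0$, the block defining $D$ at $\lambda_n$ tends to a diagonal matrix in which only the first diagonal entry vanishes. We can therefore normalize the solution of the homogeneous problem \eqref{eq:bvp} so that $(u,\psi)\to(e_n,0)$ in $C^1$. The two equations give
\[
(\lambda_n^2+n^2\pi^2)\langle u,e_n\rangle=-\kappa\langle\psi,e_n'\rangle,\qquad
(\lambda_n^2+\kappa^2)\psi-m\psi''=-\kappa u' .
\]
Expanding $\psi/\kappa$ in the basis $(e_j)$ and passing to the limit, we obtain
\[
2in\pi\lim_{\kappa\to0}\frac{\lambda_n-in\pi}{\kappa^2}=\sum_{j\ge1}\frac{\langle e_n',e_j\rangle^2}{\pi^2(m_nj^2-n^2)},\qquad
\frac1{m_n}=1-\frac{i\varrho}{n},\quad\varrho=\frac\gamma\pi .
\]
Here $\langle e_n',e_j\rangle=4nj/(j^2-n^2)$ if $j-n$ is odd, and it is zero otherwise. Taking imaginary parts,
\[
R_n=\frac{8\varrho}{\pi^3}\sum_{\substack{j\ge1\\ j-n\text{ odd}}}\frac{j^4}{(j^2-n^2)^2\big((j^2-n^2)^2+\varrho^2n^2\big)} .
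\]
Write $j=n+l$, $w_l=1/(4l^2(4l^2+\varrho^2))$ and $r_l=\varrho^2/(4l^2+\varrho^2)$. Then
\begin{equation}\label{eq:Rn}
R_n=\frac{8\varrho}{\pi^3}\sum_{l\in\mathbb Z\text{ odd}}w_l\,\Phi_{r_l}\Big(\frac l{2n}\Big),
\end{equation}
where $\Phi_r(s)=0$ for $s<-1/2$, and otherwise
\[
\Phi_r(s)=\frac{(1+2s)^4}{d_r(s)},\qquad d_r(s)=(1+s)^2\big((1-r)(1+s)^2+r\big).
\]
We have $\Phi_r(0)=1$ and $0\le\Phi_{r_l}\le16/(1-r_1)$. Dominated convergence gives $R(\gamma)=8\varrho\pi^{-3}\sum_lw_l$.

\textbf{Step 3: comparison with the limit.} Expanding both sides verifies the identity
\begin{multline*}
(1+2s)^4-\big(1+(4+2r)s\big)d_r(s)\\
=s^2\Big[2+4s-s^2-4s^3+r(1+s)^2(5+2s)+2r^2(1+s)^2(2+s)\Big].
\end{multline*}
Let $0\le r\le1$ and $|s|\le1/2$. The cubic $2+4s-s^2-4s^3$ is increasing on this interval and equals $1/4$ at its left end. The other terms in the bracket are nonnegative, and $d_r(s)<6$. Hence $\Phi_r(s)\ge1+(4+2r)s+s^2/24$, and
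\[
\Phi_r(s)+\Phi_r(-s)\ge2+s^2/12,\qquad0\le s\le1/2 .
\]
For $s>1/2$ we have $\Phi_r(s)\ge\big((1+2s)/(1+s)\big)^4\ge(4/3)^4>2$. Pairing $l$ with $-l$ in \eqref{eq:Rn}, we conclude that
\[
R_n-R(\gamma)\ge\frac{8\varrho}{\pi^3}\cdot\frac{w_1}{48n^2}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\section{Assessment of the optimal rate and gain}\label{sec:5}
We prove Theorem~\ref{thm:2} first, since its upper bound is used in Theorem~\ref{thm:1}.

\subsection{The exact rate for small slenderness}
\begin{proof}[Proof of Theorem~\ref{thm:2}]
\textbf{Step 1: the upper bound.} Suppose that $\omega>\Omega=\Omega(\kappa,\gamma)$. Let $\lambda=in\pi+z$ with $z\in\mathbb H$. By Lemma~\ref{lem:spec}, $a(\lambda)=\lambda(1-m)/m\to\gamma$ as $n\to\infty$, locally uniformly in $z$. The same lemma shows that the functions $z\mapsto D(\lambda,a(\lambda),\kappa)$ have no zeros in $\mathbb H$ for $\lambda\ne0$. By Lemma~\ref{lem:det}, they converge locally uniformly to $\Delta(z,0,\gamma,\kappa)$. This limit has an isolated zero at $-\Omega\in\mathbb H$, contrary to Hurwitz's theorem.

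\textbf{Step 2: the maximizing $\gamma$.} The function $R$ tends to zero at $0$ and at $\infty$. By \eqref{eq:Omega}, there is therefore a compact interval $I\subset(0,\infty)$ such that, for small $\kappa$, the function $\Omega(\kappa,\cdot)$ attains its supremum and all its maximizers lie in $I$. The same relations show that the maximum is $(R_*+o(1))\kappa^2$. Fix $\beta_0$ from Proposition~\ref{prop:eig}, and let $g(s)=\gamma e^{-(\gamma+\beta_0)s}\in\cG$ with $\gamma\in I$. It suffices to prove $\omega(\kappa,g)\ge\Omega(\kappa,\gamma)$ for small $\kappa$, uniformly in $\gamma\in I$. Constants below depend only on $I$ and $\beta_0$.

\textbf{Step 3: the growth bound.} Write $\cA_\kappa$ for the generator, and use the equivalent energy norm corresponding to $\kappa=0$. The operator $\cA_0$ is the orthogonal sum of two generators. The first is that of the undamped string for $u$, which is skew-adjoint with simple eigenvalues $in\pi$, $n\ne0$. The second is that of the viscoelastic string for $(\psi,\eta)$.

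The second semigroup is exponentially stable uniformly in $\gamma\in I$, by the usual Lyapunov argument (compare \cite[Section 4]{GZ}). Indeed, $\chi=\int g\eta\dd s$ satisfies $\chi_t=g_0\psi_t-(\gamma+\beta_0)\chi$ and $\|\chi_x\|\le\|\eta\|_g$. Hence
\[
\frac{\mathrm d}{\mathrm dt}\re\Big\langle\psi_t,\psi-\frac{3}{g_0}\chi\Big\rangle\le-\|\psi_t\|^2-\frac{\hat b}2\|\psi_x\|^2+C\|\eta\|_g^2 .
\]
Adding a large multiple of the squared energy norm, whose derivative is $-(\gamma+\beta_0)\|\eta\|_g^2$, proves the claim.

It follows that, for some $\rho\in(0,1)$, the resolvent of $\cA_0$ is uniformly bounded on
\[
\Sigma=\{\re\lambda\ge-2\rho\}\setminus\bigcup_{n\ne0}\{|\lambda-in\pi|<\rho\},
\]
and the Riesz projection of each removed disc has rank one. The difference
\[
(\cA_\kappa-\cA_0)X=\cB(\kappa\psi_x,\,-\kappa u_x-\kappa^2\psi)
\]
is bounded, with norm $O(\kappa)$. By a Neumann series, both properties hold for $\cA_\kappa$ when $\kappa$ is small. By Proposition~\ref{prop:eig}, the eigenvalue in the $n$th disc is $\lambda_n$, where $\lambda_{-n}=\bar\lambda_n$. The maximum principle, applied to $(\lambda-\lambda_n)(\lambda-\cA_\kappa)^{-1}$, gives $\|(\lambda-\cA_\kappa)^{-1}\|\le C/|\lambda-\lambda_n|$ in that disc.

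For small $\kappa$ we have $\Omega<2\rho$, and $\re\lambda_n<-\Omega$ for all $n$. Hence the resolvent is bounded on $\{\re\lambda\ge-\Omega+\varepsilon\}$ for every $\varepsilon>0$. The Gearhart--Pr\"uss theorem \cite{Pr} states that, on a Hilbert space, the growth bound is the infimum of those $x$ for which the resolvent is bounded on $\{\re\lambda>x\}$. Thus $\omega\ge\Omega$.
\end{proof}

\subsection{The optimal orders for every slenderness}
\begin{proof}[Proof of Theorem~\ref{thm:1}]
\textbf{Step 1: lower bounds for the gain.} Lemmas~\ref{lem:modes}(ii) and \ref{lem:lower}(iii) give $\Gamma\ge9\pi^2/(64\gamma\kappa^2)$. Multiplying by the bound of Lemma~\ref{lem:lower}(i), we get $\Gamma^2\ge9\pi^2/(512\kappa^4)$. Hence $\Gamma\ge2/(5\kappa^2)$.

Next let $\nu=\sqrt{504}/\kappa$. For real $\sigma>0$ we have $0<m(\sigma)<1$. Applying $Y(\sigma)$ to an $m(\sigma)$-mode of lowest frequency and using Lemma~\ref{lem:modes}(i), we find $\|Y(\sigma)\|\ge\sigma/(\sigma^2+\nu^2)$. Lemma~\ref{lem:Y}(i) with $\sigma=\sqrt3\nu$ gives $\Gamma\ge3\sqrt3/(8\nu)\ge\kappa/35$.

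\textbf{Step 2: upper bounds for the rate.} Theorem~\ref{thm:2} and Lemma~\ref{lem:det} give $\omega\lesssim\kappa^2$ for all $\kappa$. After enlarging $C$, it suffices to prove the other bound for large $\kappa$. Consider the problem
\begin{equation}\label{eq:EB}
u'=-\Psi+\varepsilon_1\Theta,\qquad\Psi''=\Theta+\varepsilon_2\zeta^2\Psi,\qquad\Theta'=\zeta^2u,\qquad u=\Psi=0\ \text{ at }x=0,1 .
\end{equation}
For solutions with $u(0)=\Psi(0)=0$, the determinant of $(\Psi'(0),\Theta(0))\mapsto(u(1),\Psi(1))$ is entire in $(\zeta,\varepsilon_1,\varepsilon_2)$. For $\varepsilon_1=\varepsilon_2=0$ and $\zeta=ip^2$, the equations reduce to $u''''=p^4u$, and the determinant is $\pm(1-\cos p\cosh p)/(2p^4)$. At a positive root, the derivative of $1-\cos p\cosh p$ is $\pm\sinh p-\tanh p\ne0$. Hence, for small complex $\varepsilon_1,\varepsilon_2$, problem \eqref{eq:EB} has a nonzero solution at a holomorphic value
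\[
\zeta(\varepsilon_1,\varepsilon_2)=i\nu_0+O(|\varepsilon_1|+|\varepsilon_2|).
\]

If $|1-m|<1$, then $|m|^2<2\re m$, so the principal square root satisfies
\[
|\im\sqrt m|^2=\tfrac12(|m|-\re m)\le\tfrac12|m|-\tfrac14|m|^2\le\tfrac14 .
\]
Assume $\omega>0$. By Lemma~\ref{lem:spec}, the continuous map
\[
\lambda\longmapsto\kappa^{-1}\sqrt{m(\lambda)}\ \zeta\big(m(\lambda)\kappa^{-2},\kappa^{-2}\big)
\]
sends $\mathbb H$ into the rectangle
\[
|\re\lambda|\le\frac{\nu_0}{2\kappa}+\frac C{\kappa^3},\qquad|\im\lambda|\le\frac{2\nu_0}\kappa .
\]
Neither $C$ nor the required size of $\kappa$ depends on $g$. If $\omega>\nu_0/(2\kappa)+C\kappa^{-3}$, this rectangle lies in $\mathbb H$, and Brouwer's theorem gives a fixed point $\lambda$. Take the corresponding solution of \eqref{eq:EB} and put $\psi=\Psi/\kappa$. Then $Q=m\Theta/\kappa^2$ and $\lambda^2=m\zeta^2/\kappa^2$, so $(u,\psi)$ is a nonzero solution of \eqref{eq:bvp} with $F=0$. This contradicts Lemma~\ref{lem:spec} and proves (i).

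\textbf{Step 3: the example.} The function $g_\kappa$ is convex, with $g_0=\hat b=1/2$ and $g_\kappa'\le-g_\kappa/K$. If $\kappa\le1$, then $\xi S=\xi^2/(2+2\xi^2)$, and \eqref{eq:E1} gives $Y_*\lesssim\kappa^{-2}$. If $\kappa\ge1$, then \eqref{eq:suff} holds with $L=\kappa$: the first exponential gives the bound on $g(1/\kappa)$, and the second gives the bound on $A(\kappa)$. In both cases $Y_*\lesssim1/\Lambda$, so $\Gamma\lesssim1/\Lambda$ by Lemma~\ref{lem:Y}(ii).

Now take a strong solution with $F=0$. Lemma~\ref{lem:Y}(ii) and \eqref{eq:energy} give
\[
\int_0^\infty\big(\|V\|^2+\|\eta\|_g^2\big)\dd t\le(2Y_*+K)\|X(0)\|_{\cH}^2 .
\]
Furthermore,
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\re\langle V,W\rangle
&=\|V\|^2-\|Q\|^2-\tfrac12\|\psi_x\|^2-\re\int_0^\infty g\langle\eta_x,\psi_x\rangle\dd s\\
&\le\|V\|^2+\tfrac12\|\eta\|_g^2-\|Q\|^2-\tfrac14\|\psi_x\|^2,
\end{align*}
and $\|W\|\le\|Q\|+(1+\kappa)\|\psi_x\|\lesssim K\|X\|_{\cH}$. Since $K\le1/\Lambda$, integration gives
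\[
t\|X(t)\|_{\cH}^2\le\int_0^\infty\|X(s)\|_{\cH}^2\dd s\le\frac{C}{\Lambda}\|X(0)\|_{\cH}^2 .
\]
By density, $\|T(4C/\Lambda)\|\le1/2$. Hence $\|T(t)\|\le2e^{-c\Lambda t}$, and (ii) follows by linearity.
\end{proof}

\subsection{The role of the Tolksdorf exponent}
\begin{proof}[Proof of Theorem~\ref{thm:3}]
Put $p=\delta-1$. Implied constants may depend on $\delta$.

\textbf{Step 1: lower bounds.} The case $\delta>2$ follows from Theorem~\ref{thm:1}(i). Let $p\le1$, and let $g\in\cT_\delta$ have $\Gamma<\infty$. Lemmas~\ref{lem:modes}(iii) and \ref{lem:lower}(iii) give
\begin{equation}\label{eq:fast}
z:=\gamma\Gamma\gtrsim\kappa^2 .
\end{equation}
Let $\ell(y)=y/H(y)$. The Tolksdorf condition says that $\ell$ is nonincreasing and $y^p\ell(y)$ is nondecreasing. The substitution $y=g(s)$ gives
\[
g_0=\int_0^\gamma\ell(y)\dd y,\qquad\int_0^{s_0}\frac{g^2}{|g'|}\dd s=\int_{g(s_0)}^\gamma\ell(y)^2\dd y .
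\]
Take $\sigma=1/(9\Gamma)$. By Lemma~\ref{lem:lower}(ii), inequality \eqref{eq:cond} must fail for every $s_0$. Using the mode of Lemma~\ref{lem:modes}(i), for which $\|\psi_0'\|^2\le504/\kappa^2$, we obtain
\[
\kappa^2\lesssim\Gamma\inf_{0<y_0\le\gamma}\Big(\int_{y_0}^\gamma\ell^2\dd y+y_0\Gamma^2\Big)=\Gamma\int_0^\gamma\min\{\ell,\Gamma\}^2\dd y .
\]
The equality holds because $\ell$ is nonincreasing. In terms of $\varphi(t)=\gamma\ell(\gamma t)$, this reads
\begin{equation}\label{eq:slow}
\kappa^2\lesssim\Gamma^2\cdot\frac1z\int_0^1\min\{\varphi(t),z\}^2\dd t .
\end{equation}
Since $\varphi(1)\le\int_0^1\varphi=g_0<1$, we have $\varphi(t)\le t^{-p}$. If $p=1$, we also have $t\varphi(t)\log(1/t)\le\int_t^1\varphi<1$. For large $z$, it follows that
\[
\frac1z\int_0^1\min\{\varphi,z\}^2\dd t\lesssim
\begin{cases}
z^{-1},&p<1/2,\\
z^{-1}\log z,&p=1/2,\\
z^{1-1/p},&1/2<p<1,\\
1/\log z,&p=1 .
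\end{cases}
\]
In the last case, use $\varphi(t)\le2/(t\log z)$ for $t\le z^{-1/2}$ and $\varphi(t)\le1/t$ otherwise. Each bound on the right decreases for large $z$. Combining \eqref{eq:fast} and \eqref{eq:slow} therefore gives $\Gamma\gtrsim L_\delta(\kappa)$.

\textbf{Step 2: examples.} Let $L=L_\delta(\kappa)\in[\kappa,\kappa^2]$. By Lemmas~\ref{lem:suff} and \ref{lem:Y}(ii), it suffices to find a convex $g\in\cT_\delta$ satisfying $g'\le-g/L$ and \eqref{eq:suff}. If $p<1/2$, take $g(s)=(1-\kappa^{-2})e^{-s}$.

Let $p\ge1/2$, $q=1/p$ and $\tau=L/\kappa^2\ge1/\kappa$. Define $j\ge0$ by
\[
e^j=1\quad(p<1),\qquad e^j=\log\kappa\quad(p=1),\qquad e^j=\kappa^{2-2q}\quad(p>1),
\]
and set
\[
\vartheta(s)=\min\big\{L,\ \tau+p(s-j\tau)_+\big\},\qquad G(s)=\exp\Big(-\int_0^s\frac{\mathrm dv}{\vartheta(v)}\Big).
\]
On $[0,j\tau]$ we have $G=e^{-s/\tau}$. While $\vartheta$ increases, $G=e^{-j}(\vartheta/\tau)^{-q}$. Afterwards, $G$ decays from the value $e^{-j}\kappa^{-2q}$ at the exponential rate $1/L$. Hence
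\[
\int_0^\infty G\dd s=\tau\Big(1-e^{-j}+qe^{-j}\int_1^{\kappa^2}v^{-q}\dd v+e^{-j}\kappa^{2-2q}\Big)\asymp\tau ,
\]
and $G(1/\kappa)\ge e^{-1}$, $G(L)\ge e^{-j-1}\kappa^{-2q}$.

Mollify $\vartheta$ on so small a scale that $G$ changes by at most a factor of $2$, and keep the same notation. The bounds $\tau\le\vartheta\le L$ and $0\le\vartheta'\le p$ are preserved. Let $g=\gamma G$, with $\gamma$ chosen so that $\hat b=\kappa^2/(2L^2)$. Then $\gamma\asymp1/\tau=\kappa^2/L\le\kappa$, and $g(1/\kappa)\gtrsim\kappa^2/L$. The function $g$ is log-convex, hence convex, and $g'\le-g/L$.

Define $H$ on $(0,\gamma]$ by $H(g(s))=g(s)/\vartheta(s)$. Then $g'=-H(g)$, and $yH'(y)/H(y)=1+\vartheta'(s)\in[1,\delta]$ at $y=g(s)$. Extending $H$ beyond $\gamma$ by a multiple of $y^{1+\vartheta'(0)}$ shows that $g\in\cT_\delta$.

It remains to bound $A(L)$. If $p>1/2$, then
\[
A(L)\ge\tfrac12L^2g(L)\gtrsim Le^{-j}\kappa^{2-2q}=\kappa^2/L,
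\]
by the definitions of $j$ and $L$. If $p=1/2$, then $g(s)\asymp\tau^{-1}(1+s/\tau)^{-2}$ on $[0,L]$, so $A(L)\gtrsim\tau\log\kappa=\kappa^2/L$. Thus \eqref{eq:suff} holds in all cases.
\end{proof}

\section{Conclusion}\label{sec:6}
For the clamped Timoshenko beam with equal wave speeds, the slenderness alone determines the order of the best exponential rate and the best $L^2$ gain over the class $\cG$. Two relaxation times suffice to reach both orders. For a sufficiently short beam, one relaxation time gives the exact optimal rate. For a slender beam, every solution of $g'=-H(g)$ in $\cG$ with Tolksdorf exponents in a fixed range $[1,\delta]$, $\delta<\frac32$, loses at least a factor of order $\kappa$ in the squared gain. The best loss within $\cT_\delta$ is bounded if and only if $\delta>2$.

Several questions remain. Our proof gives no numerical value for $\kappa_0$, and we do not determine the optimal constants for slender beams. Theorem~\ref{thm:3} concerns the gain only, and the corresponding problem for the rate is left open.

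\end{document}
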